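# Single Exponential Time over Finitely Bounded Homogeneous Structures: A Trichotomy via Stability and Redundancy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when infinite-domain *constraint satisfaction problems* (CSPs) with $n$ variables are solvable in $2^{O(n)}$ time. We fix a finitely bounded homogeneous structure and consider all finite constraint languages that are first-order definable in it. If the structure is *stable*, then every such CSP is solvable in $2^{O(n)}$ time and polynomial space. If it is unstable, then one of them encodes $k\times k$ Clique with $O(k)$ variables. Stability is thus the exact dividing line, unless $k\times k$ Clique is solvable in $2^{O(k)}$ time. Among the unstable structures, those that are *NIP* admit $2^{O(n\log n)}$ time, while the others encode 3-SAT on $N$ variables with $O(\sqrt N)$ variables.

For partition schemes we prove the trichotomy unconditionally in a proof system that models branching and dynamic programming over relational networks. The worst-case sizes are $2^{\Theta(n)}$, $2^{\Theta(n\log n)}$ and $2^{\Theta(n^2)}$. We also characterize stability by *non-redundancy*. Last, assuming the satisfiability hypothesis, we give a binary qualitative calculus with no $2^{O(n^{2-\varepsilon})}$ time algorithm.

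## 1 Introduction

Time and space are *infinite* domains, and the standard formalisms for reasoning about them are CSPs over such domains. The best known are *Allen's interval algebra* (IA) and the *region connection calculus* (RCC). Over a fixed finite domain, trying every assignment takes $2^{O(n)}$ time. Over an infinite domain one must instead try every qualitatively different configuration, and already for pure equality there are $2^{\Theta(n\log n)}$ of them. Single exponential algorithms are known only in scattered cases. These include languages definable from equality or from unary predicates (Jonsson & Lagerkvist, 2023), ternary temporal relations (Eriksson & Lagerkvist, 2021), and the fragment $\mathfrak A_3$ of IA (Lagerkvist, Groven, & Eriksson, 2026). The published bounds for all of IA and RCC-8 have the form $O^*((cn/\log n)^n)$ (Eriksson & Lagerkvist, 2023; Lagerkvist et al., 2026).

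Lagerkvist et al. (2026) ask for the general principle: which infinite-domain CSPs admit $2^{O(n)}$ time? In this paper we address the question for *finitely bounded homogeneous* structures, the usual framework for such problems (Bodirsky, 2021), taking all languages definable in a structure together. The answer is given by two dividing lines from classification theory (Shelah, 1990). A structure is *stable* if no definable relation orders arbitrarily long sequences, and it is *NIP* if no definable relation realizes every bipartite graph. Table 1 summarizes the outcome. Since the exponential-time hypothesis has been refuted (see MIT Hardness Group, 2026), we state hardness through explicit reductions and through hypotheses that remain open.

| Structure | Example | Time for every definable language | Ruled out for some definable language | Refutation size (partition schemes) |
|---|---|---|---|---|
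| stable | nested equivalence relations | $2^{O(n)}$ | – | $2^{\Theta(n)}$ |
| NIP, unstable | IA | $2^{O(n\log n)}$ | $2^{o(n\log n)}$, under the $k\times k$ Clique hypothesis | $2^{\Theta(n\log n)}$ |
| not NIP | RCC-8 | $2^{O(n^2)}$ for partition schemes | $2^{O(n^{2-\varepsilon})}$, under the satisfiability hypothesis | $2^{\Theta(n^2)}$ |

*Table 1: The three classes of finitely bounded homogeneous structures. The last column is unconditional.*

Our starting point is redundancy. Lagerkvist et al. (2026) observe that branching would be single exponential if only $O(n)$ constraints were non-redundant, and they show that this fails for IA and RCC. We measure redundancy on the relations from which the constraints are built, and find that stability is equivalent to having building blocks of linear non-redundancy. This leads to an algorithm that branches on the building blocks. It combines the merging strategy of Jonsson and Lagerkvist (2023) with a structure theorem of Lachlan (1987). The lemma that joins the two is close to a theorem of Bodirsky, Bodor, and Marimon (2025) on trace definability. The algorithm also gives an NP-hard, single exponential fragment of the cardinal direction calculus, which Lagerkvist et al. (2026) asked for.

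Our second contribution removes the complexity assumptions for a broad class of algorithms. We consider refutations whose steps are relational networks, where propagation is free and any state may be reused. For every finitely bounded homogeneous partition scheme, with disjunctions of six binary constraints as input, we determine the worst-case refutation size up to a constant factor in the exponent.

The hard languages in these results have arity above two, and we do not decide whether the binary problems for IA and RCC-8 are single exponential. We do prove two results on individual languages, both under the satisfiability hypothesis. First, the binary calculus of *pairs of regions* has no $2^{O(n^{2-\varepsilon})}$ time algorithm. The $o(n)^n$ bound suggested by Lagerkvist et al. (2026) therefore does not extend to all qualitative calculi. Second, every rational exponent above one occurs for some individual language, so a classification into finitely many running times has to treat languages in groups.

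## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and let $O^*(\cdot)$ hide polynomial factors. Constants may depend on the fixed structure and language.

### 2.1 Constraint Satisfaction Problems

A *structure*, or *constraint language*, is a finite set of relations of arbitrary arities over a countably infinite domain. An instance $(V,C)$ of $\mathrm{CSP}(\Gamma)$ has variables $V$ and constraints $R(x_1,\dots,x_k)$ with $R\in\Gamma$. The question is whether some assignment satisfies all constraints. Since $C$ is a set, the instance has size polynomial in $n=|V|$.

An instance is *non-redundant* if each constraint is violated by some assignment that satisfies all the others. We let $\mathrm{NRD}_\Gamma(n)$ be the largest number of constraints in a non-redundant instance with $n$ variables (Bessiere, Carbonnel, & Katsirelos, 2020).

A *reduct* of a structure $\mathfrak A$ is a constraint language whose relations are first-order definable in $\mathfrak A$. The *type* of an assignment is the set of atomic formulas, including equalities, that it satisfies. We write $t(n)$ for the number of types on $n$ variables.

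The structure is *homogeneous* if every isomorphism between finite substructures extends to an automorphism. It then has quantifier elimination, so the type of an assignment determines which constraints of a reduct it satisfies. It is *finitely bounded* if there is a constant $b$ such that a set of atomic formulas is a type whenever all its restrictions to at most $b$ variables are types.

### 2.2 Qualitative Reasoning Problems

A *partition scheme* $\mathfrak B$ is a finite set of binary *basic* relations that partitions the pairs of the domain, contains equality, and is closed under converse. Unions of basic relations are *macro relations*, and they form the language $\mathfrak B^U$. A *network* is a conjunction of constraints over $\mathfrak B^U$. It is *simple* if it specifies one basic relation for every pair of variables.

Adapting notation of Jonsson and Lagerkvist (2017), we let $\mathfrak B^{\vee k}$ be the reduct consisting of all relations
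$$R_1(x_1,y_1)\vee\dots\vee R_k(x_k,y_k),\qquad R_1,\dots,R_k\in\mathfrak B^U.$$

IA over rational intervals is a finitely bounded homogeneous partition scheme. So is RCC-8 in the representation of Bodirsky and Wölfl (2011), where every path-consistent simple network is satisfiable. In particular, every finite graph is realized by regions that partially overlap ($PO$) on the edges and are disconnected ($DC$) on the non-edges.

An *ORD-Horn* formula over $\mathbb Q$ is a conjunction of clauses, each consisting of any number of literals $u\ne v$ and at most one literal $u\le v$ or $u=v$. A solution can be found in polynomial time if one exists (Nebel & Bürckert, 1995).

### 2.3 Stability

Let $R(\bar x;\bar y)$ be a relation whose arguments are split into two groups. It *realizes* a set $G\subseteq[m]^2$ if there are tuples $\bar a_1,\dots,\bar a_m,\bar b_1,\dots,\bar b_m$ with
$$R(\bar a_i;\bar b_j)\iff (i,j)\in G.$$
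It has the *order property* if it realizes $\{(i,j)\mid i\le j\}$ for every $m$. It has the *independence property* if it realizes every $G$ for every $m$. A relation is *stable* if none of its splits has the order property. A structure is *stable* if all its definable relations are stable, and *NIP* if no split of a definable relation has the independence property.

We use two standard facts (Shelah, 1990; Simon, 2015).

- **(F1)** For a fixed split, the relations without the order property are closed under Boolean combinations, and so are those without the independence property. In a homogeneous partition scheme, either property is therefore witnessed by a basic relation $R(x;y)$ if it is witnessed at all.
- **(F2)** In an NIP structure, one element has only $n^{O(1)}$ possible types over $n$ given elements, by the Sauer–Shelah lemma. Hence $t(n)\in 2^{O(n\log n)}$.

The independence property forces $t(n)\ge 2^{\Omega(n^2)}$ (cf. Macpherson, 1987). Thus IA is NIP, and it is unstable because *precedes* has the order property. RCC-8 is not NIP because $PO$ has the independence property.

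The *order type* of a tuple of rationals records which of $<,=,>$ holds between any two entries. An *interpretation in $(\mathbb Q,<)$* of a structure with domain $A$ is a surjection $h\colon D\to A$ with $D\subseteq\mathbb Q^d$. We require that membership in $D$, and in the preimages of equality and of each relation, depends only on the order type. The same then holds for the preimage of every definable relation.

**Theorem 1** (Lachlan, 1987; see Bodirsky et al., 2025, Theorem 5.2). *Every $\omega$-stable reduct of a homogeneous structure with finitely many relations has an interpretation in $(\mathbb Q,<)$.*

All we need about $\omega$-stability is that it implies stability, and that the two coincide for homogeneous structures with finitely many relations. In particular, Theorem 1 applies to every stable homogeneous structure.

### 2.4 Complexity Assumptions

The *satisfiability hypothesis* (SH) of Stearns and Hunt (1990) is equivalent to the following statement: for no $\varepsilon>0$ is 3-SAT with $M$ clauses solvable in $2^{O(M^{1-\varepsilon})}$ time. It then also rules out $2^{O(N^{1-\varepsilon})}$ time for $N$ variables.

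In $k\times k$ Clique we are given a graph on $[k]^2$ and seek a clique with one vertex in each row (Lokshtanov, Marx, & Saurabh, 2018). Szeider's *$k\times k$ Clique hypothesis* states that this problem has no $2^{o(k\log k)}$ time algorithm. See MIT Hardness Group (2026) for both hypotheses.

## 3 Redundancy

Even disequality has quadratic non-redundancy. However, it is the negation of equality, whose non-redundancy is $n-1$. This suggests looking past Boolean connectives.

**Definition 2.** A language $\Delta$ with domain $D$ *generates* a structure $\mathfrak A$ with domain $A$ if there is a surjection $h\colon D\to A$ such that the preimages of equality and of each relation of $\mathfrak A$ are Boolean combinations of constraints over $\Delta$.

**Theorem 3.** *For a homogeneous structure $\mathfrak A$ the following are equivalent.*

1. *$\mathfrak A$ is stable.*
2. *$\mathfrak A$ is generated by a language $\Delta$ with $\mathrm{NRD}_\Delta(n)\in O(n)$.*
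3. *$\mathfrak A$ is generated by a language $\Delta$ with $\mathrm{NRD}_\Delta(n)\in o(n^2)$.*

To prove Theorem 3 we first show that a stable relation cannot see the order between coordinates of different arguments. Related statements are the description of stable formulas in dense orders by Hoffmann, Tran, and Ye (2021), and the result of Bodirsky et al. (2025) that the structures in Theorem 1 are trace definable in equality. We need the following explicit form.

**Lemma 4.** *Let $h\colon D\to A$ be an interpretation in $(\mathbb Q,<)$ and let $R$ be a stable, definable relation of arity $k$. Suppose that $p,q\in D^k$ satisfy the same equalities among their $kd$ coordinates, and that $p_i$ and $q_i$ have the same order type for each $i\in[k]$. Then $R(h(p_1),\dots,h(p_k))$ holds if and only if $R(h(q_1),\dots,h(q_k))$ holds.*

*Proof.* Group the $kd$ coordinates into classes of equal value. Then $p$ and $q$ define two linear orders on the classes, and these agree on any two classes that occur in a common argument. We can pass from the first order to the second by repeatedly swapping two adjacent classes on which they disagree. It thus suffices to show that the truth of $R$ is preserved when we swap adjacent classes $u,v$ that occur in no common argument.

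Choose an open interval that contains the values of $u$ and $v$ and the value of no other class. For $s,s'$ in this interval, let $\bar a(s)$ consist of the arguments that contain $u$, with $u$ set to $s$. Let $\bar b(s')$ consist of the remaining arguments, with $v$ set to $s'$. Each argument keeps its order type and so stays in $D$. For $s\ne s'$, the order type of $(\bar a(s),\bar b(s'))$ is the one before or after the swap, depending only on whether $s<s'$.

Suppose that the swap changes the truth of $R$, and that $R$ holds when $s<s'$. Choose $s_1<s'_1<\dots<s_m<s'_m$. Then $R$ holds on the images of $\bar a(s_i)$ and $\bar b(s'_j)$ exactly when $i\le j$. If instead $R$ holds when $s>s'$, use a decreasing sequence. In both cases $R$ has the order property, a contradiction. ∎

*Proof of Theorem 3.* (1)⇒(2). Take an interpretation $h\colon D\to A$ from Theorem 1, and write $x^1,\dots,x^d$ for the coordinates of $x\in D$. Let $\Delta$ contain a unary relation for each order type in $D$, and the binary relations $x^i=y^j$. By Lemma 4, $\Delta$ generates $\mathfrak A$.

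An instance over $\Delta$ has $O(n)$ unary constraints. Its binary constraints are the edges of a multigraph on $dn$ coordinates, and an edge on a cycle is implied by the other edges. A non-redundant instance therefore has fewer than $dn$ binary constraints.

(2)⇒(3) is immediate.

(3)⇒(1). Suppose that a $k$-ary relation $R\in\Delta$ has a split with the order property. Take witnesses for $m=2$, so that $R(\bar a_i;\bar b_j)$ fails only for $(i,j)=(2,1)$. Consider the constraints $R(\bar x_i;\bar y_j)$ for $i,j\le\lfloor n/k\rfloor$, on disjoint tuples of variables. To violate only the constraint $(i,j)$, set $\bar x_i=\bar a_2$ and $\bar y_j=\bar b_1$, and set all other tuples to $\bar a_1$ and $\bar b_2$, respectively. Hence $\mathrm{NRD}_\Delta(n)\ge\lfloor n/k\rfloor^2$, contrary to (3).

All relations of $\Delta$ are thus stable. By quantifier elimination and (F1), so is the preimage of every relation definable in $\mathfrak A$. Witnesses of the order property lift along a surjection, so $\mathfrak A$ is stable. ∎

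## 4 A Trichotomy for Exponential Time

We now turn to running times. The main result is the following.

**Theorem 5.** *Let $\mathfrak A$ be a finitely bounded homogeneous structure.*

1. *If $\mathfrak A$ is stable, then $\mathrm{CSP}(\Gamma)$ is solvable in $2^{O(n)}$ time and polynomial space for every reduct $\Gamma$. Otherwise, there is a reduct $\Gamma$ such that $k\times k$ Clique reduces in polynomial time to $\mathrm{CSP}(\Gamma)$ with $O(k)$ variables.*
2. *If $\mathfrak A$ is NIP, then $\mathrm{CSP}(\Gamma)$ is solvable in $2^{O(n\log n)}$ time for every reduct $\Gamma$. Otherwise, there is a reduct $\Gamma$ such that 3-SAT with $N$ variables reduces in polynomial time to $\mathrm{CSP}(\Gamma)$ with $O(\sqrt N)$ variables.*
3. *If $\mathfrak A$ is a partition scheme, then $\mathrm{CSP}(\Gamma)$ is solvable in $2^{O(n^2)}$ time for every reduct $\Gamma$.*

**Corollary 6.** *Let $\mathfrak A$ be finitely bounded and homogeneous. Unless $k\times k$ Clique is solvable in $2^{O(k)}$ time, all reducts of $\mathfrak A$ admit $2^{O(n)}$ time if and only if $\mathfrak A$ is stable. Under SH, they all admit $2^{O(n\log n)}$ time if and only if $\mathfrak A$ is NIP.*

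We give the single exponential algorithm in Section 4.1, finish the proof in Section 4.2, and prove the unconditional bounds in Section 4.3.

### 4.1 An Algorithm for Stable Relations

Fix a language $\Gamma$ with an interpretation $h\colon D\to A$ in $(\mathbb Q,<)$. We call a relation *ORD-Horn* if its preimage is defined on $D$ by an ORD-Horn formula.

The algorithm replaces each variable by its $d$ coordinates and guesses their order type. It then tries an assignment with as few equalities as possible. By Lemma 4, a violated stable constraint can only be repaired by a new equality among its own coordinates. There are constantly many of these to choose from, and only $O(n)$ can be added in total.

Call a solution of a formula $H$ *generic* if it makes two coordinates equal only when every solution of $H$ does.

**Lemma 7.** *A satisfiable ORD-Horn formula $H$ has a generic solution, and one can be computed in polynomial time.*

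*Proof.* Compute a solution of $H$, and a solution of $H\wedge u\ne v$ for each pair $u,v$ for which one exists. Give each coordinate the vector of its values in these solutions. Order the vectors lexicographically and replace them by their ranks. The result has only forced equalities.

Suppose that it falsifies all disequalities of a clause. Then so does each of the computed solutions. They must all satisfy the remaining literal $u\le v$ or $u=v$, and hence so does the result. ∎

**Algorithm 1.** Solving stable and ORD-Horn constraints in $2^{O(n)}$ time.

```
Input: an instance (V, C) of CSP(Γ)
 1: for each choice of an order type in D for every x in V do
 2:     H ← the ORD-Horn formula that states these order types
            and all ORD-Horn constraints of C
 3:     if Branch(H) then return True
 4: return False

Branch(H):
 5: if H is unsatisfiable then return False
 6: s ← a generic solution of H
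 7: if h∘s satisfies C then return True
 8: pick a constraint R(x1, ..., xk) violated by h∘s
 9: for all coordinates u, v of x1, ..., xk with s(u) ≠ s(v) do
10:     if Branch(H ∧ u = v) then return True
11: return False
```

**Theorem 8.** *Let $\Gamma$ have an interpretation in $(\mathbb Q,<)$ under which each relation is stable or ORD-Horn. Then Algorithm 1 solves $\mathrm{CSP}(\Gamma)$ in $2^{O(n)}$ time and polynomial space.*

*Proof.* Each recursive call either makes $H$ unsatisfiable or lowers the number of distinct values in a generic solution. The recursion depth is therefore at most $dn$. If $k$ is the largest arity in $\Gamma$, each call has at most $(kd)^2$ children. There are at most $d^{dn}$ choices in line 1, so the total time is $O^*((kd)^{3dn})$. The space is polynomial.

The algorithm accepts only after finding a solution. For the converse, suppose that $h\circ s^*$ satisfies $C$. In one iteration of line 1 the assignment $s^*$ satisfies $H$. We show that any call whose formula is satisfied by $s^*$ either accepts in line 7 or has a child with the same property. Since the depth is bounded, this completes the proof.

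The constraint picked in line 8 is stable, because the ORD-Horn constraints are part of $H$. The assignments $s$ and $s^*$ give each variable the same order type, but they disagree on this constraint. By Lemma 4 they do not satisfy the same equalities among its coordinates. Since $s$ is generic, each of its equalities holds in $s^*$. Hence some pair $u,v$ in line 9 has $s^*(u)=s^*(v)$, and $s^*$ satisfies $H\wedge u=v$. ∎

Together with Theorem 1 this gives the following.

**Corollary 9.** *If $\Gamma$ is a reduct of a stable homogeneous structure, or an $\omega$-stable reduct of any homogeneous structure, then $\mathrm{CSP}(\Gamma)$ is solvable in $2^{O(n)}$ time and polynomial space.*

Theorem 8 also applies to fragments of unstable calculi.

**Example 10.** The *cardinal direction calculus* compares points of $\mathbb Q^2$ coordinatewise. Take its tractable class of ORD-Horn macro relations, and add the relation $Z$ stating that one point is due north, south, east or west of the other. This says that exactly one coordinate agrees, so $Z$ is stable by (F1). The fragment is thus solvable in $2^{O(n)}$ time.

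It is also NP-hard. Given points $x,y,z$ with $y^1\ne z^1$, introduce new points $p,q,w$ with
$$p^1=y^1,\quad q^1=z^1,\quad w^1=x^1,\quad p^2\ne q^2,\quad Z(w,p),\quad Z(w,q).$$
These constraints can be satisfied exactly when $x^1\in\{y^1,z^1\}$. Two such gadgets confine $x^1$ to three distinct values, and constraints $x^1\ne y^1$ then express 3-colourability.

### 4.2 Unstable Structures

The remaining upper bounds follow by listing types.

**Lemma 11.** *Let $\Gamma$ be a reduct of a finitely bounded homogeneous structure $\mathfrak A$. Then $\mathrm{CSP}(\Gamma)$ is solvable in time polynomial in $n$ and $t(n)$.*

*Proof.* Let $r\ge2$ bound the arities in $\mathfrak A$. On $i>r$ variables, every atomic formula omits one of the first $r+1$ variables. A type on $i$ variables is thus a union of $r+1$ types on $i-1$ variables. Given the list for $i-1$, we try all $t(i-1)^{r+1}$ unions and keep those that are types. Finite boundedness makes this test polynomial. Finally, we check each type on $n$ variables against the constraints. ∎

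For the lower bounds we encode finite-domain problems with disjunctions, as Jonsson and Lagerkvist (2017) did for particular calculi. Given a split relation $R$, let $\Gamma_R$ consist of all disjunctions of at most four copies of $R$ or $\neg R$.

**Lemma 12.** *If $R$ has the order property, then $k\times k$ Clique reduces to $\mathrm{CSP}(\Gamma_R)$ with $O(k)$ variables. If $R$ has the independence property, then 3-SAT with $N$ variables reduces to $\mathrm{CSP}(\Gamma_R)$ with $O(\sqrt N)$ variables. Both reductions take polynomial time.*

*Proof.* For the first claim, take disjoint tuples of variables $\bar x_1,\dots,\bar x_k,\bar y_0,\dots,\bar y_k$. Say that $\bar x_i$ *selects* $j\in[k]$ if
$$\neg R(\bar x_i;\bar y_{j-1})\wedge R(\bar x_i;\bar y_j).$$
We impose $\neg R(\bar x_i;\bar y_0)$ and $R(\bar x_i;\bar y_k)$, so each $\bar x_i$ selects at least one value. For non-adjacent vertices $(i,j)$ and $(i',j')$ with $i\ne i'$, we forbid that both $\bar x_i$ selects $j$ and $\bar x_{i'}$ selects $j'$. This is a disjunction of four literals.

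In a solution, any choice of one selected value per row is a clique. Conversely, let $\{(i,j_i)\mid i\in[k]\}$ be a clique and take witnesses of the order property indexed by $0,\dots,k$. Set $\bar y_j=\bar b_j$ and $\bar x_i=\bar a_{j_i}$. Then $\bar x_i$ selects $j_i$ only, and all constraints hold.

For the second claim, let $m=\lceil\sqrt N\rceil$ and index the Boolean variables by pairs in $[m]^2$. Replace the variable $(i,j)$ by $R(\bar x_i;\bar y_j)$ in every clause. A solution gives a satisfying truth assignment, and every truth assignment is realized by the independence property. ∎

*Proof of Theorem 5.* The algorithm in (1) is Corollary 9. The algorithms in (2) and (3) follow from Lemma 11, using (F2) and the bound $t(n)\le|\mathfrak A|^{n^2}$, respectively. The reductions are given by Lemma 12. ∎

### 4.3 Unconditional Bounds for Branching and Dynamic Programming

Fix a finitely bounded homogeneous partition scheme $\mathfrak B$. We model an algorithm by the states that it visits on an unsatisfiable instance.

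**Definition 13.** A *refutation* of $(V,C)$ is a directed acyclic graph with one source, in which every node carries a network on $V$, such that:

- every assignment satisfies the network of the source;
- every inner node has at most two children, and each solution of its network satisfies the network of some child;
- for every sink there is a constraint in $C$ that is violated by all solutions of its network.

Its *size* is the number of nodes.

Branching on a pair of variables is a step with two children. Any sound propagation on the network is a step with one child, and an unsatisfiable network is a sink. A step may also forget constraints and lead to an existing node. This models dynamic programming whose states are networks, such as a partition of interval endpoints into a left and a right part. Algorithms that introduce new variables or rely on algebraic cancellation are not covered.

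**Theorem 14.** *Let $\mathfrak B$ be a finitely bounded homogeneous partition scheme and let $k\ge 6$. Let $s(n)$ be the least number such that every unsatisfiable instance of $\mathrm{CSP}(\mathfrak B^{\vee k})$ with at most $n$ variables has a refutation of size at most $s(n)$. Then*
$$s(n)=\begin{cases}2^{\Theta(n)}&\text{if $\mathfrak B$ is stable,}\\ 2^{\Theta(n\log n)}&\text{if $\mathfrak B$ is NIP and unstable,}\\ 2^{\Theta(n^2)}&\text{if $\mathfrak B$ is not NIP.}\end{cases}$$

Algorithm 1 does not directly give the first upper bound, since it branches on coordinates that a network cannot mention. We use instead the dimension and the optimal learning strategy of Littlestone (1988), whose connection to stability was pointed out by Chase and Freitag (2019).

A *question tree* is a complete binary tree in which each inner node asks whether a basic relation holds between two variables. The *depth* $L(f)$ of a satisfiable network $f$ is the largest height of a question tree in which every leaf is reached by some solution of $f$.

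**Lemma 15.** *If $\mathfrak B$ is stable, then every satisfiable network on $n$ variables has depth $O(n)$.*

*Proof.* Take an interpretation $h\colon D\to A$ from Theorem 1, and a question tree of height $L$ in which all leaves are reached. For each leaf, fix an assignment that reaches it and lift it to $D$. We describe the leaf as follows.

First record the order types of the $n$ variables. Then walk down from the root while maintaining an equivalence relation $E$ on the $dn$ coordinates, initially the identity. Consider a question about $x$ and $y$. If the assignment has an equality among their $2d$ coordinates that is missing from $E$, then mark the step, record all equalities among these coordinates, and merge classes of $E$ accordingly.

Marked or not, $E$ now gives exactly the equalities among the coordinates of $x$ and $y$. By Lemma 4 the recorded data determine the answer. Different leaves therefore have different descriptions.

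Each marked step lowers the number of classes of $E$, so at most $dn$ steps are marked. Hence, for a constant $c$,
$$2^L\le c^n\sum_{i\le dn}\binom Li\le c^n\,2^{dn}\sum_{i}\binom Li2^{-i}=c^n\,2^{dn}(3/2)^L,$$
and $L\in O(n)$. ∎

**Lemma 16.** *The upper bounds of Theorem 14 hold.*

*Proof.* We can always branch on the pairs of variables one at a time, and stop when the network is unsatisfiable or simple. At most $t(n)$ networks are satisfiable after each pair, so the size is $O(n^2t(n))$. This proves the last two bounds.

Now let $\mathfrak B$ be stable, and consider a node with a satisfiable network $f$. Call a basic relation $B$ *heavy* for $(x,y)$ if $f\wedge B(x,y)$ is satisfiable and has depth $L(f)$. A pair has at most one heavy relation, since two would give a question tree of height $L(f)+1$.

If some pair has no heavy relation, we branch on it, and every satisfiable child has smaller depth. Otherwise the heavy relations form a simple network $g$, and we choose a set $X$ of variables as follows.

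- If $g$ is unsatisfiable, let $X$ be a set of at most $b$ variables on which it is unsatisfiable. Such a set exists by finite boundedness.
- If $g$ is satisfiable, then its solutions violate some constraint of the instance. Let $X$ consist of the variables of that constraint.

We branch on the basic relations of all pairs in $X$, which takes constantly many nodes. A resulting network is a sink if it is unsatisfiable or agrees with $g$ on $X$. Every other one contains a relation that is not heavy, and so has smaller depth. By Lemma 15 the refutation has size $2^{O(n)}$. ∎

For the lower bounds we use the following result (Chvátal & Szemerédi, 1988; Ben-Sasson & Wigderson, 2001). There are a constant $\delta>0$ and, for all large $N$, an unsatisfiable 3-CNF $F_N$ on variables $z_1,\dots,z_N$ with the following property. Every resolution refutation of $F_N$, even with weakening, has at least $2^{\delta N}$ clauses and has a clause with at least $\delta N$ literals.

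A *cube* for an instance is a family of assignments $\sigma_z$, for $z\in\{0,1\}^N$, such that:

- **(a)** for any two variables $x,y$, the basic relation between $\sigma_z(x)$ and $\sigma_z(y)$ depends on at most one bit of $z$;
- **(b)** for each constraint there is a clause of $F_N$ that is false under every $z$ for which $\sigma_z$ violates the constraint.

For a node $v$ of a refutation, let $Q_v$ be the set of all $z$ such that $\sigma_z$ satisfies the network of $v$. By (a), this set is either empty or obtained by fixing some bits.

**Lemma 17.** *If an instance has a cube, then every refutation of it has at least $2^{\delta N-1}$ nodes. Moreover, it has a node $v$ such that $Q_v$ is nonempty and fixes at least $\delta N$ bits.*

*Proof.* When $Q_v$ is nonempty, let $C_v$ be the clause that is false exactly on $Q_v$. The source gets the empty clause. By (b), the clause of a sink contains a clause of $F_N$.

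At an inner node, $Q_v$ is covered by the sets of its children. Either it lies in one of them, or they meet it in two opposite halves. Thus $C_v$ contains the clause of a child, or the resolvent of the clauses of both children. We obtain a resolution refutation with weakening that has at most two clauses per node, each contained in some $C_v$. ∎

The middle bound needs many cubes at once. The idea is related to the relativized formulas of Atserias, Lauria, and Nordström (2016).

**Lemma 18.** *The lower bounds of Theorem 14 hold.*

*Proof.* *Every scheme.* By Ramsey's theorem there are distinct elements $e_1,e_2,\dots$ such that all pairs $(e_i,e_j)$ with $i<j$ lie in the same basic relation. Replace $z_i$ in $F_N$ by $x_i=y_i$. This gives an unsatisfiable instance with $2N$ variables. Setting $\sigma_z(y_i)=e_{2i}$ and $\sigma_z(x_i)=e_{2i+1-z_i}$ defines a cube, and Lemma 17 gives size $2^{\Omega(n)}$.

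*Schemes that are not NIP.* Let $R$ be a basic relation with the independence property, and let $N=m^2$. Replace the Boolean variable $(i,j)$ by $R(x_i,y_j)$, which gives an unsatisfiable instance with $2m$ variables. View each $z$ as a bipartite graph with ordered sides, and let $G$ be the disjoint union of all these graphs.

By the Ramsey theorem of Nešetřil and Rödl (1977), there is a bipartite graph $G^*$ with ordered sides and the following property. For every colouring of its vertex pairs with $|\mathfrak B|$ colours, it contains an induced copy of $G$, respecting sides and order, in which each of four kinds of pairs is monochromatic: left pairs, right pairs, edges, and non-edges between the sides.

Realize $G^*$ with $R$, and colour each pair by its basic relation. Let $\sigma_z$ map the variables to the graph $z$ inside the resulting copy of $G$. Only the relation between $x_i$ and $y_j$ varies, and it depends on the bit $(i,j)$ alone. This is a cube, and Lemma 17 gives size $2^{\Omega(n^2)}$.

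*Unstable schemes.* Let $R$ be a basic relation with the order property. Take variables $x_1,\dots,x_N,y_0,\dots,y_{2N}$ and define selection as in Lemma 12. Impose $\neg R(x_i,y_0)$ and $R(x_i,y_{2N})$, so that each $x_i$ selects some $j\in[2N]$. An odd $j$ stands for $z_i=0$ and an even $j$ for $z_i=1$. For each clause of $F_N$, forbid every combination of selections by its variables that falsifies it. These are disjunctions of at most six literals. The instance is unsatisfiable and has $3N+1$ variables.

Let $P=\{0,\frac12,1,\dots,2N\}$. By the order property and Ramsey's theorem, there are elements $a_p,b_p$ for $p\in P$ with two properties. First, $R(a_p,b_q)$ holds exactly when $p\le q$. Second, for $p<q$, the four basic relations from $a_p,b_p$ to $a_q,b_q$ do not depend on $p$ and $q$. For a permutation $\pi$ of $[N]$, define
$$\sigma^\pi_z(y_j)=b_j,\qquad \sigma^\pi_z(x_i)=a_{p_i},\quad\text{where } p_i=2\pi(i)-\tfrac32+z_i .$$
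Then $x_i$ selects only the value $2\pi(i)-1+z_i$, so (b) holds. The basic relation of two variables is determined by the order of their indices in $P$. This order depends on $z$ only for the pairs $x_i,y_{2\pi(i)-1}$, and then only on $z_i$. So (a) holds, and each $\pi$ gives a cube.

Let $w=\lceil\delta N\rceil$. Say that a node $v$ *serves* $\pi$ if, in the cube of $\pi$, the set $Q_v$ is nonempty and fixes at least $w$ bits. By Lemma 17 every permutation is served. We bound the number of permutations served by one node $v$.

On the assignments $\sigma^\pi_z$, the truth of a constraint between $x_i$ and $y_j$ depends only on whether $p_i<j$. The constraints of $v$ between $x_i$ and $y_0,\dots,y_{2N}$ therefore say that $\ell_i<p_i<r_i$, for integers $\ell_i,r_i$ that do not depend on $\pi$. If $Q_v$ is nonempty and fixes $z_i$, then exactly one of the two numbers $2\pi(i)-1\pm\frac12$ lies in this interval. It follows that $2\pi(i)-1\in\{\ell_i,r_i\}$, which leaves at most two values for $\pi(i)$.

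Hence $v$ serves at most
$$\binom Nw2^w(N-w)!=\frac{2^w}{w!}\,N!$$
permutations. The refutation thus has at least $w!/2^w=2^{\Omega(n\log n)}$ nodes. ∎

Theorem 14 follows from Lemmas 16 and 18.

## 5 Individual Languages

Although RCC-8 is not NIP, its binary problem is solvable in $2^{O(n\log n)}$ time. Under SH this is lost when we pass from regions to pairs of regions, in the way that IA passes from points to pairs of points.

Let the domain of $\mathfrak P$ consist of all ordered pairs of disconnected regions. The basic relation between $(a,a')$ and $(b,b')$ is given by the four RCC-8 relations from $a,a'$ to $b,b'$.

**Theorem 19.** *$\mathfrak P$ is a homogeneous partition scheme and $\mathrm{CSP}(\mathfrak P)$ is in P. Under SH, $\mathrm{CSP}(\mathfrak P^U)$ is not solvable in $2^{O(n^{2-\varepsilon})}$ time for any $\varepsilon>0$.*

*Proof.* The basic relations partition the pairs, include equality, and are closed under converse. An isomorphism between finite substructures of $\mathfrak P$ induces one between the underlying sets of regions. This extends to an automorphism of RCC-8, and hence of $\mathfrak P$. Basic constraints of $\mathfrak P$ are conjunctions of basic RCC-8 constraints, which are tractable (Renz & Nebel, 1999).

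Take a 3-CNF with $M$ clauses, and let $m$ be the least power of two with $m^2\ge4M$. We place the occurrences of variables in the cells of an $m\times m$ array in two ways. In the first layout, the occurrences of each variable are consecutive along a path that snakes through the rows. In the last layout, each clause has its own $2\times2$ block.

A cell has an address of $2\log_2m$ bits. Every permutation of the addresses is a product of $T\in O(\log m)$ permutations, each of which changes at most one fixed bit (Beneš, 1965). We thus get layouts $0,\dots,T$ leading from the first to the last. In step $t$, each occurrence either stays or flips an address bit that depends only on $t$.

For layout $t$, introduce region names $a_{t,i}$ for the rows and $b_{t,j}$ for the columns. The cell $(i,j)$ is *true* if $PO(a_{t,i},b_{t,j})$ holds. The variables of our instance are the following pairs of names:

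- $(a_{t,i},a_{t,i+1})$ for $t\in\{0,T\}$ and $i<m$;
- $(a_{t-1,i},a_{t,i'})$ for $t\in[T]$ and the at most two rows $i'$ reachable from $i$ in step $t$;
- the corresponding pairs of column names.

There are $O(m\log m)$ variables. Whenever two of them share a name, a binary constraint makes these components equal.

A constraint between a row variable and a column variable can express any Boolean condition on the cells that they determine. We impose three kinds of conditions. Consecutive occurrences of a variable in layout $0$ have equal truth values. Each occurrence keeps its truth value in each step. Each block of layout $T$ satisfies its clause.

A solution gives a satisfying truth assignment. Conversely, a satisfying truth assignment prescribes a graph of true cells on the names. We realize it with $PO$ on the edges and $DC$ elsewhere, and every variable is then a pair of disconnected regions. Since $n\in O(\sqrt M\log M)$, a $2^{O(n^{2-\varepsilon})}$ time algorithm would contradict SH. ∎

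Individual languages also fill the gaps between the classes of Theorem 5.

**Theorem 20.** *For every rational $\alpha>1$ there is a reduct $\Gamma$ of a finitely bounded homogeneous structure such that $\mathrm{CSP}(\Gamma)$ is solvable in $2^{O(n^\alpha)}$ time but, under SH, not in $2^{O(n^{\alpha-\varepsilon})}$ time for any $\varepsilon>0$.*

*Proof.* Write $\alpha=m/q$. Let $(U,G)$ be the homogeneous structure with one $m$-ary relation into which every finite structure of this signature embeds. Our domain is $U^q$. With the relations that apply $G$ or equality to coordinates, it is finitely bounded and homogeneous (Bodirsky et al., 2025, Lemma 2.14).

The *ring* of a word $(u_0,\dots,u_{m-1})$ is the sequence of its $m$ windows $(u_i,\dots,u_{i+q-1})$, with indices modulo $m$. The ring of a word over $U$ is *true* if the word is in $G$. For each sign pattern of a 3-clause, $\Gamma$ has a relation of arity $3m$. It states that its arguments form three rings whose truth values satisfy the clause.

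To solve an instance, guess which of the $qn$ coordinates are equal. There are $2^{O(n\log n)}$ guesses, and each determines which sequences of variables are rings. Let $W$ be the set of words of these rings. Each window takes at most $n$ values on $W$, and each position lies in $q$ windows. Shearer's inequality (Chung, Graham, Frankl, & Shearer, 1986) gives $|W|^q\le n^m$. We try all of the at most $2^{n^\alpha}$ truth assignments to $W$, each of which is realized in $(U,G)$.

For the lower bound, take a 3-CNF with $N$ variables and let $c=\lceil N^{1/m}\rceil$. Name its variables by words in $[c]^m$, and introduce one CSP variable for each word in $[c]^q$. In every clause, replace each Boolean variable by the CSP variables of its ring. In a solution, the truth values of the rings satisfy the formula. Conversely, a satisfying assignment defines an $m$-ary relation on $[c]$, and embedding it in $(U,G)$ gives a solution. There are $O(N^{1/\alpha})$ variables, so the claim follows from SH. ∎

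## 6 Concluding Remarks

Three questions stand out. First, how far does the algorithm extend beyond homogeneous structures with finitely many relations? Stability and $\omega$-categoricity are not enough, since such templates can have undecidable CSPs (Bodirsky, Bradley-Williams, Hrushovski, & Spiess, 2026). Is every $\omega$-stable, $\omega$-categorical CSP single exponential? This class includes vector spaces over finite fields, where Theorem 1 does not apply.

Second, structures of higher arity may need more than $2^{O(n^2)}$ time. Is the worst exponent over all reducts of such a structure always an integer under SH, in contrast to Theorem 20?

Third, an unstable structure has single exponential fragments of at least two kinds: those of Theorem 8, and those solved by sweeping over endpoints, such as $\mathfrak A_3$. Can the single exponential reducts of $(\mathbb Q,<)$ be classified one by one?

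## References

Atserias, A., Lauria, M., & Nordström, J. (2016). Narrow proofs may be maximally long. *ACM Transactions on Computational Logic, 17*(3).

Beneš, V. E. (1965). *Mathematical theory of connecting networks and telephone traffic*. Academic Press.

Ben-Sasson, E., & Wigderson, A. (2001). Short proofs are narrow—resolution made simple. *Journal of the ACM, 48*(2).

Bessiere, C., Carbonnel, C., & Katsirelos, G. (2020). Chain length and CSPs learnable with few queries. In *Proc. AAAI*.

Bodirsky, M. (2021). *Complexity of infinite-domain constraint satisfaction*. Cambridge University Press.

Bodirsky, M., Bodor, B., & Marimon, P. (2025). Taking model-complete cores. arXiv:2512.21278.

Bodirsky, M., Bradley-Williams, D., Hrushovski, E., & Spiess, C. (2026). A non-dichotomy for CSPs of stable ω-categorical structures. arXiv:2610.19940.

Bodirsky, M., & Wölfl, S. (2011). RCC8 is polynomial on networks of bounded treewidth. In *Proc. IJCAI*.

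Chase, H., & Freitag, J. (2019). Model theory and machine learning. *Bulletin of Symbolic Logic, 25*(3).

Chung, F. R. K., Graham, R. L., Frankl, P., & Shearer, J. B. (1986). Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory, Series A, 43*.

Chvátal, V., & Szemerédi, E. (1988). Many hard examples for resolution. *Journal of the ACM, 35*(4).

Eriksson, L., & Lagerkvist, V. (2021). Improved algorithms for Allen's interval algebra: A dynamic programming approach. In *Proc. IJCAI*.

Eriksson, L., & Lagerkvist, V. (2023). Improved algorithms for Allen's interval algebra by dynamic programming with sublinear partitioning. In *Proc. IJCAI*.

Hoffmann, D. M., Tran, C.-M., & Ye, J. (2021). Stable formulas in ordered structures. Preprint.

Jonsson, P., & Lagerkvist, V. (2017). An initial study of time complexity in infinite-domain constraint satisfaction. *Artificial Intelligence, 245*.

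Jonsson, P., & Lagerkvist, V. (2023). General lower bounds and improved algorithms for infinite-domain CSPs. *Algorithmica, 85*.

Lachlan, A. H. (1987). Structures coordinatized by indiscernible sets. *Annals of Pure and Applied Logic, 34*.

Lag
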